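\documentclass[aps,pre]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{Exact static-field representation of the ferromagnetic Lipkin-Meshkov-Glick
partition function and free entropy of matrix-valued geometric Brownian motion with two noises}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The moments of the trace of a geometric Brownian motion (GBM) driven by Pauli matrices are
partition functions of the Lipkin-Meshkov-Glick (LMG) model. We prove that, for all
non-negative couplings, all fields and all positive temperatures, the LMG partition function
of $n$ spins equals $\E[(2\cosh R)^n]$, where the real random variable $R$ does not depend
on $n$. The proof uses a duality that exchanges the spin with one component of the field,
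together with Stahl's theorem on the Bessis-Moussa-Villani conjecture. The representation
gives a single continuation in the replica number for even and odd $n$. We then prove that
this continuation gives the free entropy of the GBM at all times if and only if at least one
of the three noises is absent. For two noises of arbitrary strengths and an arbitrary field,
we obtain the free entropy at every finite time as a geometrically convergent series of
partition functions of a Hermitian $su(1,1)$ model.
\end{abstract}
\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
A linear stochastic differential equation with constant coefficients is solved by an
exponential when its coefficient matrices commute. When they do not, the solution is a
time-ordered product, called a matrix-valued geometric Brownian motion (GBM). Most exact
results on such products concern a limit. For long times, the growth rate is known for
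$SL(2,\mathbb{R})$~\cite{CLTT} and for certain multichannel wires~\cite{Grabsch}, and the
growth of moments has been reduced to spectral problems~\cite{CTT}. For large matrices with
unitarily invariant noise, the limiting eigenvalue distribution is known~\cite{BCKP}.

Okuyama and Ohzeki~\cite{OO} asked for a quantity at finite time and finite size: the free
entropy, or mean logarithm of the trace, of a GBM driven by the Pauli matrices. They observed
that the $n$th moment of the trace is the partition function $Z_n$ of the
Lipkin-Meshkov-Glick (LMG) model~\cite{LMG} with $n$ spins. In the axially symmetric case,
they continued $Z_n$ formally to $n=0$ and tested the result numerically at short times.
Their work leaves three difficulties. The continuation is not justified. Even and odd $n$
have to be treated separately. Finally, without axial symmetry, the Bethe ansatz
spectrum~\cite{PD} is too complicated to be continued at all.

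In this study, we address all three. We first prove that, for all non-negative noise
strengths and all fields,
\begin{equation}
Z_n=\E\left[(2\cosh R)^n\right],\qquad n=0,1,2,\dots, \label{intro}
\end{equation}
with one random variable $R\ge0$ (Theorem~\ref{th1}). The right-hand side describes free
spins in a static random field. This is the form assumed in the static
approximation~\cite{MSD}, which neglects the time dependence of the Hubbard-Stratonovich
field. Exact distributions of a static vector field are in general quasi-probabilities that
can be negative~\cite{Samson}. Equation~(\ref{intro}) shows that a true probability
distribution, independent of the system size, suffices for the partition function. To our
knowledge, this property of the LMG model is new.

Equation~(\ref{intro}) defines the replica value $\E[\log(2\cosh R)]$ without reference to
parity. We prove that it equals the free entropy whenever one of the three noises is absent
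(Theorem~\ref{th2}). This solves the anisotropic problem for two noises. When all three are
present, the replica value is too small at long times (Theorem~\ref{th3}), and we do not
obtain the free entropy itself.

The main step is a duality that turns the spin into a parameter entering a Hermitian operator
linearly. It combines the known realization of spin Hamiltonians by differential
operators~\cite{Turbiner,UZ} with an exchange of local exponents that is classical for
Heun's equation~\cite{Ronveaux}. The unit of field in the duality is the one that appears in
Garg's analysis of quenched spin tunneling~\cite{Garg}. Positivity then follows from Stahl's
proof of the Bessis-Moussa-Villani conjecture~\cite{Stahl}. To return to the GBM, we use
Olshanskii's contraction semigroup~\cite{Olshanskii} and a fixed-point formula for traces of
the kind used by Ruelle~\cite{Ruelle}.

Section~\ref{model} fixes the notation, and Sec.~\ref{duality} establishes the duality.
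In Sec.~\ref{static}, we construct $R$. We compute the free entropy for two noises in
Sec.~\ref{two} and treat three noises in Sec.~\ref{three}. Section~\ref{concl} summarizes the
results and the remaining problem.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Matrix-valued GBM with anisotropic noise}\label{model}
Let $q_x,q_y,q_z\ge0$, $\bm h\in\mathbb{R}^3$ and $\beta>0$. We study the Stratonovich
equation
\begin{equation}
dU=(\bm h\cdot\bm\sigma)\,U\,dt+\sum_{\alpha=x,y,z}\sqrt{q_\alpha}\,\sigma^\alpha U\circ dW_\alpha,
\qquad U(0)=1, \label{GBM}
\end{equation}
where the $\sigma^\alpha$ are the Pauli matrices and the $W_\alpha$ are independent standard
Brownian motions. The solution lies in $SL(2,\mathbb{C})$. Since its trace can be complex, we
define the free entropy by
\begin{equation}
F(\beta)=\E\left[\log|\Tr U(\beta)|\right].
\end{equation}

Conjugation by $SU(2)$ rotates the axes and preserves the trace. We may therefore assume
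throughout that
\begin{equation}
q_x\ge q_y\ge q_z\ge0,\qquad h_z\ge0 . \label{order}
\end{equation}
Thus $z$ is the axis of the weakest noise, whereas in Ref.~\cite{OO} it is the axis of the
field. We set
\begin{equation}
a=q_x-q_z,\qquad b=q_y-q_z,\qquad c=\sqrt{ab},\qquad \tau=\beta q_z,
\end{equation}
and write $U_0$ for the solution of Eq.~(\ref{GBM}) with noise strengths $(a,b,0)$ and the
same field.

It\^o's formula for $U^{\otimes n}$ gives the mapping of Ref.~\cite{OO},
\begin{equation}
Z_n=\E\left[(\Tr U(\beta))^n\right]=\Tr e^{-\beta H_{LMG}(n)},\qquad
H_{LMG}(n)=-2\sum_\alpha q_\alpha (S^\alpha)^2-2\bm h\cdot\bm S,
\end{equation}
where $\bm S$ is the total spin of $n$ spins $1/2$. We label a multiplet of spin $S$ by its
dimension $\nu=2S+1$. Let $t_\nu$ be the trace of $e^{-\beta H_{LMG}}$ over one such
multiplet. Equivalently, $t_\nu$ is the mean of the $\nu$-dimensional character of
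$U(\beta)$. Let $t^0_\nu$ be the same quantity for $U_0$. Since $4\bm S^2=\nu^2-1$,
\begin{equation}
t_\nu=e^{\tau(\nu^2-1)/2}\,t^0_\nu. \label{casimir}
\end{equation}
If $d_{n,\nu}$ denotes the number of multiplets of dimension $\nu$, then
\begin{equation}
Z_n=\sum_\nu d_{n,\nu}t_\nu,\qquad (2\cosh r)^n=\sum_\nu d_{n,\nu}\chi_\nu(r),\qquad
\chi_\nu(r)=\frac{\sinh\nu r}{\sinh r}. \label{char}
\end{equation}
Hence Eq.~(\ref{intro}) will follow from $t_\nu=\E[\chi_\nu(R)]$ for all positive integers
$\nu$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Mapping into $su(1,1)$ model}\label{duality}
In this section, we assume $b>0$.

\subsection{Exchange of spin and field}
For real $\nu$, put $\ell=\nu-1$ and consider functions of $\psi\in\mathbb{C}^2$ of the form
$\psi_1^\ell f(\zeta)$, where $\zeta=\psi_2/\psi_1$ and $f$ is holomorphic. Differentiation
along $\psi\mapsto e^{\epsilon\sigma^\alpha}\psi$ acts on $f$ as
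\begin{equation}
D_x=(1-\zeta^2)\partial+\ell\zeta,\qquad D_y=i(1+\zeta^2)\partial-i\ell\zeta,\qquad
D_z=\ell-2\zeta\partial, \label{D}
\end{equation}
where $\partial=d/d\zeta$. The generator of the process $U_0(t)\psi$ therefore acts as
\begin{equation}
L_\nu=\frac a2D_x^2+\frac b2D_y^2+\bm h\cdot\bm D .
\end{equation}
For a positive integer $\nu$, the polynomials in $\zeta$ of degree less than $\nu$ form an
invariant space $\mathcal P_\nu$. They correspond to homogeneous polynomials in $\psi$ of
degree $\nu-1$, so
\begin{equation}
t_\nu^0=\Tr_{\mathcal P_\nu}e^{\beta L_\nu}.
\end{equation}

Let $\mathcal O$ be the space of holomorphic functions on the unit disk. For $k>0$, let
$\mathcal D_k\subset\mathcal O$ be the Hilbert space with orthonormal basis
$e_j=\sqrt{(2k)_j/j!}\,\zeta^j$, $j\ge0$, where $(\cdot)_j$ is the rising factorial. The
$su(1,1)$ generators $K_0=\zeta\partial+k$, $K_+=\zeta^2\partial+2k\zeta$ and $K_-=\partial$
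act as
\begin{equation}
K_0e_j=(j+k)e_j,\quad K_+e_j=\sqrt{(j+1)(j+2k)}\,e_{j+1},\quad
K_-e_{j+1}=\sqrt{(j+1)(j+2k)}\,e_j .
\end{equation}
The operators $X=i(K_--K_+)$ and $Y=K_++K_-$ are symmetric. We now choose $k$ equal to
\begin{equation}
\kappa=\frac12\left(1+\frac{h_z}{c}\right)
\end{equation}
and define, on $\mathcal D_\kappa$,
\begin{equation}
A=\frac a2\left(X-\frac{h_y}{c}\right)^2+\frac b2\left(Y-\frac{h_x}{c}\right)^2,\qquad
B=2cK_0\ge c+h_z. \label{AB}
\end{equation}
Neither these operators nor the Hilbert space depend on $\nu$.

Put $\mu=\sqrt a+\sqrt b$, $\delta=\sqrt a-\sqrt b$, $\omega=h_x/\sqrt a+ih_y/\sqrt b$ and
$\ell'=-2\kappa$. The function
\begin{equation}
\varphi_\nu(\zeta)=\exp\int_0^\zeta\frac{\delta(\ell'-\ell)\xi-\bar\omega}{\mu-\delta\xi^2}\,d\xi
\label{phi}
\end{equation}
is holomorphic and nonzero for $|\zeta|<r_*$, where $r_*=\sqrt{\mu/\delta}\in(1,\infty]$.
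A direct calculation, given in Appendix~\ref{appA}, yields the duality
\begin{equation}
\varphi_\nu^{-1}L_\nu\,\varphi_\nu=-A+\nu B . \label{dual}
\end{equation}
On the left, $\nu$ fixes the representation and $h_z$ is a field. On the right, $h_z$ fixes
the representation and $\nu$ is a field.

\subsection{Eigenvalue problem}
\begin{lemma}\label{lem}
Let $\nu$ be real.

(i) The operator $A-\nu B$ is self-adjoint on the domain of $K_0^2$, and the polynomials form
a core. It satisfies $A-\nu B\ge bK_0^2-C$, with $C$ locally uniform in $\nu$ and $\bm h$.

(ii) Every generalized eigenfunction of $L_\nu$ in $\mathcal O$ extends holomorphically to
$|\zeta|<r_*$ and is an eigenfunction. The eigenvalues of $L_\nu$ in $\mathcal O$ are those
of $-A+\nu B$, with the same multiplicities.
\end{lemma}

\begin{proof}
On the polynomials in any $\mathcal D_k$,
\begin{equation}
\frac a2X^2+\frac b2Y^2=(a+b)\left[K_0^2-k(k-1)\right]-\frac{a-b}{2}\left(K_+^2+K_-^2\right).
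\label{quad}
\end{equation}
The operators $K_\pm^2$ are weighted shifts with weights $j^2(1+o(1))$. The last term thus has
relative bound at most $(a-b)/(a+b)<1$ with respect to the first. The operators $X$, $Y$ and
$K_0$ have relative bound zero. The Kato-Rellich theorem gives self-adjointness and the core.
The lower bound follows because, for $a\ge b$, the left-hand side of Eq.~(\ref{quad}) is at
least $2b[K_0^2-k(k-1)]$. In particular, the spectrum is discrete.

The coefficient of $\partial^2$ in $L_\nu$ is $(\delta-\mu\zeta^2)(\mu-\delta\zeta^2)/2$,
which has no zero for $1/r_*<|\zeta|<r_*$. If $f\in\mathcal O$ and $(L_\nu-E)f$ is holomorphic
for $|\zeta|<r_*$, the differential equation continues $f$ along rays to that disk. By
induction, this applies to every generalized eigenfunction $f$. The Taylor coefficients of
$f/\varphi_\nu$ then decay exponentially. By Eq.~(\ref{dual}), $f/\varphi_\nu$ is a
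generalized eigenvector of the self-adjoint operator $-A+\nu B$, and hence an eigenvector.
Conversely, multiplication by $\varphi_\nu$ sends each eigenvector to an eigenfunction of
$L_\nu$.
\end{proof}

By Lemma~\ref{lem}, the dual partition function
\begin{equation}
\Theta(\nu)=\Tr_{\mathcal D_\kappa}e^{-\beta(A-\nu B)} \label{Theta}
\end{equation}
is finite for all real $\nu$. It is the sum of $e^{\beta E}$ over the eigenvalues $E$ of
$L_\nu$ in $\mathcal O$.

Now let $\nu$ be a positive integer. Leibniz's rule gives Bol's identities
\begin{equation}
\partial^\nu\left[(\nu-1)\zeta-\zeta^2\partial\right]=\left[(-\nu-1)\zeta-\zeta^2\partial\right]\partial^\nu,
\qquad
\partial^\nu\left[\nu-1-2\zeta\partial\right]=\left[-\nu-1-2\zeta\partial\right]\partial^\nu .
\end{equation}
Thus $\partial^\nu L_\nu=L_{-\nu}\partial^\nu$, and $\partial^\nu$ maps the $E$-eigenspace of
$L_\nu$ into that of $L_{-\nu}$. The kernel of this map is the $E$-eigenspace in
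$\mathcal P_\nu$.

The map is also onto. Indeed, if $L_{-\nu}g=Eg$, then
$\{f\in\mathcal O:\partial^\nu f\in\mathbb{C}g\}$ is finite-dimensional and invariant under
$L_\nu$. It contains a generalized $E$-eigenfunction $f$ with $\partial^\nu f=g$, and $f$ is
an eigenfunction by Lemma~\ref{lem}. Counting multiplicities, we obtain
\begin{equation}
t_\nu^0=\Theta(\nu)-\Theta(-\nu). \label{difference}
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Static-field representation of partition function}\label{static}
We first construct $R_0\ge0$ such that
\begin{equation}
t_\nu^0=\E[\chi_\nu(R_0)],\qquad \nu=1,2,\dots, \label{R0goal}
\end{equation}
and then include the isotropic part of the noise.

\subsection{Case with $q_y>q_z$}
We use Stahl's theorem~\cite{Stahl,Eremenko} in the following form. If $M$ and $N$ are
Hermitian matrices, there is a positive measure $\rho$, supported in the convex hull of the
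spectrum of $N$, such that $\Tr e^{M+\nu N}=\int e^{\nu r}\rho(dr)$ for all real $\nu$.

Apply it to the compressions of $-\beta A$ and $\beta B$ to the span of $e_0,\dots,e_m$. This
gives positive measures $\rho_m$ on $[\beta(c+h_z),\infty)$. The polynomials form a core, so
by the min-max principle each eigenvalue of the compression of $A-\nu B$ decreases to the
corresponding eigenvalue of $A-\nu B$. Hence $\int e^{\nu r}\rho_m(dr)$ increases to
$\Theta(\nu)<\infty$ for every real $\nu$. The continuity theorem for Laplace transforms gives
a positive measure $\rho$ with
\begin{equation}
\Theta(\nu)=\int_{[\beta(c+h_z),\infty)} e^{\nu r}\rho(dr),\qquad \nu\in\mathbb{R}.
\end{equation}
Equation~(\ref{difference}) now reads $t^0_\nu=\int\chi_\nu(r)\,2\sinh r\,\rho(dr)$. Since
$t_1^0=1$, the measure $2\sinh r\,\rho(dr)$ is a probability measure. We take it as the law
of $R_0$. Then Eq.~(\ref{R0goal}) holds, and
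\begin{equation}
\E\left[e^{sR_0}\right]=\Theta(s+1)-\Theta(s-1)\quad(s\in\mathbb{R}),\qquad
R_0\ge\beta(c+h_z). \label{mgf}
\end{equation}

\subsection{Case with $q_y=q_z$}
Here $U_0$ has noise along the $x$ axis only. A rotation about this axis makes $h_y=0$ and
$h_z\ge0$. In the eigenbasis of $\sigma^x$, the noise is diagonal and the off-diagonal entries
of the drift are non-negative. All entries of $U_0$ in this basis are therefore non-negative.
As $\det U_0=1$, the product of the diagonal entries is at least one, so $\Tr U_0\ge2$. We
define $R_0\ge0$ by
\begin{equation}
2\cosh R_0=\Tr U_0(\beta), \label{onenoise}
\end{equation}
and Eq.~(\ref{R0goal}) follows because $U_0(\beta)$ has eigenvalues $e^{\pm R_0}$.

\subsection{Isotropic part of noise}
If $q_z=0$, we set $R=R_0$. Otherwise, let $g_\tau$ be the centered Gaussian density of
variance $\tau$. Given $R_0=r_0$, let $R$ have the density
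\begin{equation}
e^{-\tau/2}\,\frac{\sinh r}{\sinh r_0}\left[g_\tau(r-r_0)-g_\tau(r+r_0)\right],\qquad r>0,
\label{kernel}
\end{equation}
extended to $r_0=0$ by continuity. This non-negative function is the transition density of
the radial part of Brownian motion on three-dimensional hyperbolic space. A Gaussian integral
gives
\begin{equation}
\E[\chi_\nu(R)\mid R_0]=e^{\tau(\nu^2-1)/2}\chi_\nu(R_0),\qquad\nu\in\mathbb{R}, \label{radial}
\end{equation}
and the case $\nu=1$ confirms the normalization. Equations~(\ref{casimir}), (\ref{char}),
(\ref{R0goal}) and (\ref{radial}) prove our first result.

\begin{theorem}\label{th1}
For all $q_x,q_y,q_z\ge0$, $\bm h\in\mathbb{R}^3$ and $\beta>0$, the random variable $R\ge0$
constructed above satisfies
\begin{equation}
\Tr e^{-\beta H_{LMG}(n)}=\E\left[(2\cosh R)^n\right],\qquad n=0,1,2,\dots .
\end{equation}
\end{theorem}

In particular, $Z_n$ is a Stieltjes moment sequence, and $Z_{n-1}Z_{n+1}\ge Z_n^2$ for both
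parities of $n$. The sign condition on the couplings cannot be dropped. For
$q_x=q_y=q>0>q_z$ and $\bm h=0$, the lowest energies for $n=1,2,3$ are $-q-q_z/2$, $-4q$ and
$-7q-q_z/2$, so $Z_1Z_3/Z_2^2\to0$ as $\beta\to\infty$.

The function $n\mapsto\E[(2\cosh R)^n]$ is entire. We call its derivative at $n=0$ the
replica value,
\begin{equation}
F_{\rm rep}(\beta)=\E\left[\log(2\cosh R)\right].
\end{equation}
This definition refers to the particular $R$ above. We do not claim that the integer moments
alone determine its law.

When the two weaker noises are equal and the field has strength $h$ along the $x$ axis, we
have $R_0=|r|$ with $r=\beta h+\sqrt a\,W_x(\beta)$. Equation~(\ref{kernel}) then gives
\begin{equation}
F_{\rm rep}=e^{-\tau/2}\,\E\left[\frac{\sinh(r+\eta)}{\sinh r}\log\left(2\cosh(r+\eta)\right)\right],
\label{OOformula}
\end{equation}
where $\eta$ is an independent variable with density $g_\tau$. This is the expression in
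Sec.~IV\,A of Ref.~\cite{OO}. To see this, substitute $A_1=2r$ and $A_2=2\eta+2\tau$ there, and
use $\E[f(\eta+\tau)]=e^{-\tau/2}\E[e^\eta f(\eta)]$ and the symmetry $\eta\to-\eta$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Exact solution of free entropy: two noises}\label{two}
We now assume $q_y>q_z=0$, so that $U=U_0$ and $R=R_0$. The trace of $U$ need not be
positive, and equality of the integer moments does not imply $F=F_{\rm rep}$. We will prove
this identity by expressing $\Theta(\nu)$, for negative $\nu$, in terms of $U$.

Since $\sigma^x$ and $\sigma^y$ anticommute with $\sigma^z$, the chain rule gives
\begin{equation}
U(t)^\dagger\sigma^zU(t)-\sigma^z=2\re h_z\int_0^tU(s)^\dagger U(s)\,ds . \label{cone}
\end{equation}
This also holds for complex $h_z$, which will be needed in Sec.~\ref{boundary}.

\subsection{Case with $h_z>0$}
By Eq.~(\ref{cone}), $U_{11}+U_{12}\zeta$ has no zero in the closed unit disk at any time.
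We define its logarithm by continuity in time. For $t>0$, the map
\begin{equation}
m_U(\zeta)=\frac{U_{21}+U_{22}\zeta}{U_{11}+U_{12}\zeta}
\end{equation}
sends the closed disk into the open disk. Let $\zeta_*$ be its fixed point there at time
$\beta$, and put
\begin{equation}
\Lambda=\log\left(U_{11}(\beta)+U_{12}(\beta)\zeta_*\right).
\end{equation}
Then $e^\Lambda$ is an eigenvalue of $U(\beta)$, so $\Tr U(\beta)=2\cosh\Lambda$. Moreover,
$m_U'(\zeta_*)=e^{-2\Lambda}$.

Fix $\nu<0$ and let $k=(1-\nu)/2>1/2$, so that $\ell=-2k$. On $\mathcal D_k$, define
\begin{equation}
(C_Uf)(\zeta)=(U_{11}+U_{12}\zeta)^{\ell}f(m_U(\zeta)).
\end{equation}
This is the substitution $\psi\mapsto U\psi$ in $\psi_1^\ell f(\zeta)$. We compute
$\E[\Tr C_{U(\beta)}]$ in two ways, after bounding the trace norm.

\emph{Bounds on $C_U$.} The squared norm of $\mathcal D_k$ is proportional to
$\int|f|^2(1-|\zeta|^2)^{2k-2}d^2\zeta$. Consequently, elements of $SU(1,1)$ act unitarily.
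The matrix $e^{\epsilon\sigma^z}$ acts as $e^{-2\epsilon K_0}$. Let $G(t)\in SU(1,1)$ solve
Eq.~(\ref{GBM}) with the same noise and with $h_z$ replaced by zero. Then $V=G^{-1}U$ solves
the ordinary differential equation
\begin{equation}
\dot V=h_z\,G^{-1}\sigma^zG\,V. \label{ODE}
\end{equation}
Hence $U(\beta)$ is the pathwise limit, as $m\to\infty$, of products in which $m$ factors
$e^{\beta h_z\sigma^z/m}$ alternate with increments of $G$. The convergence is uniform along
the path, so the branches of the logarithm converge as well. H\"older's inequality for
Schatten norms~\cite{Simon} bounds each product, and the bounds pass to the weak limit:
\begin{equation}
\|C_{U(\beta)}\|\le e^{-2k\beta h_z},\qquad
\|C_{U(\beta)}\|_1\le\Tr_{\mathcal D_k}e^{-2\beta h_zK_0}<\infty . \label{schatten}
\end{equation}
Both bounds are deterministic and hold for every $\beta>0$.

\emph{The trace before averaging.} Conjugate by an element of $SU(1,1)$ that moves $\zeta_*$
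to the origin. The operator $C_{U(\beta)}$ becomes triangular in the basis $e_j$, with diagonal
entries $e^{(\ell-2j)\Lambda}$. The first bound in Eq.~(\ref{schatten}) gives
$\re\Lambda\ge\beta h_z$, and summation over $j$ gives
\begin{equation}
\Tr C_{U(\beta)}=\frac{e^{\nu\Lambda}}{2\sinh\Lambda}. \label{fixedpoint}
\end{equation}

\emph{The trace after averaging.} By independence of increments and Eq.~(\ref{schatten}),
$T_t=\E[C_{U(t)}]$ is a contraction semigroup, of trace class for $t>0$. For fixed $\zeta$,
$\log(U_{11}+U_{12}\zeta)$ is an It\^o process with bounded coefficients, because
$|m_U(\zeta)|\le1$. It\^o's formula therefore gives $T_tf-f=\int_0^tT_sL_\nu f\,ds$ for every
polynomial $f$. Thus $T_t$ is strongly continuous, and its generator extends $L_\nu$ on the
polynomials.

On $\mathcal D_k$, the operator $-L_\nu$ is the operator in Eq.~(\ref{quad}) plus a linear
combination of $K_0$ and $K_\pm$. By the relative bounds in the proof of Lemma~\ref{lem},
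$L_\nu$ is closed on the domain of $K_0^2$, the polynomials form a core, and $\lambda-L_\nu$
is onto for large $\lambda$. It is therefore the generator. By Lemma~\ref{lem}(ii), its
generalized eigenspaces are those of $L_\nu$ in $\mathcal O$.

For a compact semigroup, the nonzero eigenvalues of $T_\beta$ are the numbers $e^{\beta E}$,
where $E$ runs over the eigenvalues of the generator with algebraic multiplicity~\cite{EN}.
By Lidskii's theorem~\cite{Simon}, their sum is the trace. Hence $\Tr T_\beta=\Theta(\nu)$.
Equation~(\ref{schatten}) allows us to exchange trace and expectation, and we obtain
\begin{equation}
\E\left[\frac{e^{\nu\Lambda}}{2\sinh\Lambda}\right]=\Theta(\nu),\qquad\nu<0. \label{negative}
\end{equation}

\emph{Continuation.} Equations~(\ref{mgf}) and (\ref{negative}) show that
\begin{equation}
\E\left[e^{s\Lambda}\right]=\E\left[e^{sR}\right] \label{LambdaR}
\end{equation}
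for $s<-1$. Since $|U_{12}|<|U_{11}|$, we have $0\le\re\Lambda\le\log|U_{11}|+\log2$ and
$|\im\Lambda|\le|\im\log U_{11}|+\pi/2$. As $\log U_{11}$ has bounded It\^o coefficients,
$|\Lambda|$ has all exponential moments. Both sides of Eq.~(\ref{LambdaR}) are thus entire in
$s$, and they agree for all complex $s$. In particular, $\E[\Lambda]=\E[R]$.

For real $\theta$, we have
\begin{equation}
\log|2\cosh\Lambda-2\cos\theta|=\re\left[\Lambda-2\sum_{m=1}^\infty\frac{\cos m\theta}{m}e^{-m\Lambda}\right].
\label{logseries}
\end{equation}
The series converges uniformly because $\re\Lambda\ge\beta h_z$, and the same holds with $R$
in place of $\Lambda$. Averaging term by term gives
\begin{equation}
\E\left[\log|\Tr U(\beta)-2\cos\theta|\right]=\E\left[\log(2\cosh R-2\cos\theta)\right].
\label{flux}
\end{equation}

\subsection{Case with $h_z=0$}\label{boundary}
We let $h_z\downarrow0$ in Eq.~(\ref{flux}). For a fixed noise path, let $f(\lambda)$ be the
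value of $\Tr U(\beta)-2\cos\theta$ at $h_z=i\lambda$. By Eq.~(\ref{ODE}), $f$ is entire and of
exponential type. It is real for real $\lambda$, since then $U\in SU(1,1)$. For non-real
$\lambda$, the right-hand side of Eq.~(\ref{cone}) is a definite matrix, so $U(\beta)$ has no
eigenvalue of modulus one. Thus $f$ has only real zeros. Hadamard's factorization gives, for
real $y$,
\begin{equation}
|f(iy)|=C|y|^p\prod_j\left(1+y^2/\lambda_j^2\right)^{1/2},
\end{equation}
where $p\ge0$ and the $\lambda_j$ are the nonzero roots. This is non-decreasing in $|y|$, so
monotone convergence applies to the left-hand side of Eq.~(\ref{flux}).

For the right-hand side, identify the spaces $\mathcal D_\kappa$ through their bases $e_j$.
As $h_z\downarrow0$, the quadratic form of $A-\nu B$ differs from its value at $h_z=0$ by at
most $o(1)K_0^2$. The min-max principle and Lemma~\ref{lem}(i) show that $\Theta(\nu)$
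converges for every real $\nu$. By Eq.~(\ref{mgf}), $R$ converges in law with bounded
exponential moments, and $R\ge\beta c>0$. The right-hand side of Eq.~(\ref{flux}) therefore
converges too, and Eq.~(\ref{flux}) holds at $h_z=0$.

\subsection{Analytical expressions}
Setting $\theta=\pi/2$ and using Eq.~(\ref{mgf}), we arrive at the exact solution.

\begin{theorem}\label{th2}
Let $q_x\ge q_y>0=q_z$, let $\bm h\in\mathbb{R}^3$ with $h_z\ge0$, and let $\beta>0$. Then
Eq.~(\ref{flux}) holds for all real $\theta$. In particular,
\begin{equation}
F(\beta)=F_{\rm rep}(\beta)=\Theta'(1)-\Theta'(-1)
+\sum_{m=1}^\infty\frac{(-1)^{m+1}}{m}\left[\Theta(1-2m)-\Theta(-1-2m)\right], \label{exact}
\end{equation}
with $\Theta$ given by Eqs.~(\ref{AB}) and (\ref{Theta}). The $m$th bracket lies between $0$
and $e^{-2m\beta(\sqrt{q_xq_y}+h_z)}$.
\end{theorem}

For $h_z>0$, define $\log\Tr U=\Lambda+\log(1+e^{-2\Lambda})$. Equation~(\ref{LambdaR}) and the
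binomial series then give $\E[(\Tr U)^n]=\E[(2\cosh R)^n]$ for every complex $n$. The same
continuation thus also yields $\E[\Tr U\log\Tr U]$, which Ref.~\cite{OO} approached through
odd replica numbers.

The law of $R$ is elementary when $q_x=q_y=q>0$, $q_z=0$ and $\bm h=(0,0,h)$ with $h\ge0$.
The operators $A$ and $B$ are then diagonal, with eigenvalues $2qj^2+(2j+1)(q+h)$ and
$h+(2j+1)q$. The static field takes discrete values, and
\begin{equation}
F(\beta)=\sum_{j=0}^\infty\left[e^{-2\beta j(h+jq)}-e^{-2\beta(j+1)(h+(j+1)q)}\right]
\log\left(2\cosh\beta\left[h+(2j+1)q\right]\right).
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Failure of replica value: three noises}\label{three}
Suppose that $q_z>0$. In this section, $C$ denotes constants independent of $\beta$. The
generator of $U(t)\psi$, acting on smooth functions on $\mathbb{C}^2\setminus\{0\}$, is
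$\mathcal G=\mathcal G_0+q_z\mathcal G_{\rm iso}$. Here $\mathcal G_0$ belongs to $U_0$, and
$\mathcal G_{\rm iso}$ belongs to the noise strengths $(1,1,1)$ with zero field.

Let $\bm u=\psi^\dagger\bm\sigma\psi/|\psi|^2$ be the Bloch vector. Along
$e^{\epsilon\sigma^\alpha}\psi$, the derivative of $\log|\psi|$ is $u_\alpha$, and that of
$\bm u$ is $2(\bm e_\alpha-u_\alpha\bm u)$, where $\bm e_\alpha$ is a coordinate vector. Hence
$\mathcal G_{\rm iso}\log|\psi|=2$, and $\mathcal G_{\rm iso}$ acts on functions of $\bm u$ as
$2\Delta$, where $\Delta$ is the Laplacian of the unit sphere. The diffusion of $\bm u$
generated by $\mathcal G$ is therefore elliptic. It has a stationary law $\varpi$ with a
smooth positive density $p$ relative to the uniform probability measure.

We use a standard function from the theory of random matrix products~\cite{BL},
\begin{equation}
\Phi(\psi)=\int\log|\phi^\dagger\psi|\,\varpi(d\phi)
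=\log|\psi|+\frac12\int\log\frac{1+\bm u\cdot\bm u'}{2}\,p(\bm u')\frac{d\bm u'}{4\pi},
\end{equation}
where $\phi$ is a unit vector with Bloch vector $\bm u'$. The last term is a smooth function
on the sphere. The coefficient matrices in Eq.~(\ref{GBM}) are Hermitian, so time reversal
shows that $U(t)^\dagger$ has the same law as $U(t)$. Stationarity of $\varpi$ then gives
\begin{equation}
\E[\Phi(U(t)\psi)]=\Phi(\psi)+\int\E[\log|U(t)\phi|]\,\varpi(d\phi)=\Phi(\psi)+\gamma t
\label{gamma}
\end{equation}
for a constant $\gamma$. Thus $\mathcal G\Phi=\gamma$ and
$\E[\log\|U(\beta)\|]\ge\gamma\beta-C$. Appendix~\ref{appB} shows that the trace can replace
the norm:
\begin{equation}
F(\beta)\ge\gamma\beta-C,\qquad\beta\ge1. \label{lower}
\end{equation}

Next, $\Delta\log(1+\bm u\cdot\bm u')$ equals $-1$ plus a point mass of weight $4\pi$ at
$\bm u=-\bm u'$. It follows that $\mathcal G_{\rm iso}\Phi=1+p(-\bm u)$. With
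$\varepsilon=q_z\min p>0$, we obtain
\begin{equation}
\mathcal G_0\Phi\le\gamma-q_z-\varepsilon .
\end{equation}
We apply It\^o's formula to $\Phi(U_0(t)\psi)$ and average uniformly over unit vectors $\psi$.
For any matrix $g$, the average of $\log|g\psi|$ is at least $\log\|g\|-1/2$. Therefore
\begin{equation}
\E[\log\|U_0(\beta)\|]\le(\gamma-q_z-\varepsilon)\beta+C. \label{upper}
\end{equation}

Differentiating Eq.~(\ref{radial}) at $\nu=1$ gives $\E[R\coth R]=\E[R_0\coth R_0]+\tau$. Both
$r\coth r$ and $\log(2\cosh r)$ lie between $r$ and $r+1$. Using Theorem~\ref{th2} for $U_0$
if $b>0$, and Eq.~(\ref{onenoise}) if $b=0$, we find
\begin{equation}
F_{\rm rep}(\beta)\le\E[\log(2\cosh R_0)]+\tau+2
=\E[\log|\Tr U_0(\beta)|]+\beta q_z+2\le(\gamma-\varepsilon)\beta+C .
\end{equation}
Comparison with Eq.~(\ref{lower}) gives the first part of the next theorem. The second part
follows from Theorem~\ref{th2} and, when at most one noise is present, from
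Eq.~(\ref{onenoise}).

\begin{theorem}\label{th3}
Let $q_x,q_y,q_z\ge0$ and $\bm h\in\mathbb{R}^3$. If $q_xq_yq_z>0$, there are $\varepsilon>0$
and $C$ such that $F(\beta)-F_{\rm rep}(\beta)\ge\varepsilon\beta-C$ for all $\beta\ge1$.
Consequently, $F(\beta)=F_{\rm rep}(\beta)$ for all $\beta>0$ if and only if $q_xq_yq_z=0$.
\end{theorem}

In particular, when all three noises are present, Eq.~(\ref{OOformula}) differs from the free
entropy at long times. The simulations in Ref.~\cite{OO} covered only $\beta\le1/4$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}\label{concl}
For non-negative couplings and any field, the LMG partition functions of all sizes are those
of free spins in one static random field. The reason is Eq.~(\ref{dual}): once the isotropic
part is removed, the spin enters a Hermitian operator linearly, and Stahl's theorem applies.
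No eigenvalue has to be computed, and the parity of the replica number plays no role.

The resulting continuation gives the free entropy at all times exactly when at most two
noises are present. With two noises, Eq.~(\ref{exact}) holds for arbitrary anisotropy, field
and time. What makes this case special is Eq.~(\ref{cone}), which keeps the trace away from
zero when $h_z>0$.

For three noises, the free entropy at finite time is not determined here. We also do not know
whether $F\ge F_{\rm rep}$, which we have proved at long times, holds at every time.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
\section{Derivation of Eq.~(\ref{dual})}\label{appA}
We use the relations
\begin{equation}
\mu\delta=a-b,\qquad\mu^2+\delta^2=2(a+b),\qquad\mu^2-\delta^2=4c,\qquad h_z=-c(\ell'+1).
\label{rel}
\end{equation}
Let $w=h_x+ih_y=(\mu\omega+\delta\bar\omega)/2$, $P_0=\delta-\mu\zeta^2$ and
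$P_1=\mu-\delta\zeta^2$. Expanding Eq.~(\ref{D}) gives
$L_\nu=\frac12P_0P_1\partial^2+M\partial+N$, where
\begin{align}
M&=(\ell-1)\left[(a+b)\zeta-(a-b)\zeta^3\right]-2h_z\zeta+w-\bar w\zeta^2,\\
N&=\tfrac12\ell\left[a+b+(\ell-1)(a-b)\zeta^2\right]+\ell h_z+\ell\bar w\zeta .
\end{align}
By Eq.~(\ref{phi}), $\varphi_\nu'/\varphi_\nu=v/P_1$ with $v=\delta(\ell'-\ell)\zeta-\bar\omega$.
Conjugation by $\varphi_\nu$ keeps the leading coefficient and replaces $M$ and $N$ by
\begin{equation}
\tilde M=M+P_0v,\qquad
\tilde N=N+\tfrac12P_0v'+\frac{v}{P_1}\left[\tfrac12P_0(v+2\delta\zeta)+M\right].
\end{equation}
Comparing the four coefficients with the help of Eq.~(\ref{rel}), we find
\begin{equation}
\tfrac12P_0(v+2\delta\zeta)+M=\tfrac12P_1\left[\mu(\ell+\ell')\zeta+\omega\right].
\end{equation}
Thus $\tilde N$ is a polynomial. With $w'=(\mu\omega-\delta\bar\omega)/2=(bh_x+iah_y)/c$, the
result is
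\begin{align}
\tilde M&=(\ell'-1)\left[(a+b)\zeta-(a-b)\zeta^3\right]+2c\nu\zeta+w'+\overline{w'}\zeta^2,\\
\tilde N&=\tfrac12\ell'\left[a+b+(\ell'-1)(a-b)\zeta^2\right]+2c\nu\kappa
+2\kappa\overline{w'}\zeta-\tfrac12|\omega|^2 .
\end{align}
When $\ell$ is replaced by $\ell'=-2\kappa$ in Eq.~(\ref{D}), we have $D_x=-iX$ and $D_y=iY$.
Therefore
\begin{equation}
\varphi_\nu^{-1}L_\nu\varphi_\nu=-\frac a2X^2-\frac b2Y^2+w'K_-+\overline{w'}K_+
-\frac12|\omega|^2+2c\nu K_0 .
\end{equation}
Finally, $w'K_-+\overline{w'}K_+=(ah_yX+bh_xY)/c$ and $|\omega|^2=(ah_y^2+bh_x^2)/c^2$.
Completing the squares gives Eq.~(\ref{dual}).

\section{Derivation of Eq.~(\ref{lower})}\label{appB}
Write $U(\beta)=U'U(\beta-1)$, where $U'$ is independent of $U(\beta-1)$ and has the law of
$U(1)$. It suffices to prove that
\begin{equation}
\mathbb{P}\left(|\Tr(U'M)|\le\epsilon\right)\le C\epsilon^{1/4},\qquad0<\epsilon<1,
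\label{smallball}
\end{equation}
uniformly over matrices $M$ with $\|M\|=1$. Indeed, Eq.~(\ref{smallball}) bounds
$\E[\log|\Tr(U'M)|]$ from below, and so $F(\beta)\ge\E[\log\|U(\beta-1)\|]-C$.

First let $\bm h=0$. The three Pauli matrices generate $sl(2,\mathbb{C})$ as a real Lie
algebra. The law of $U'$ is thus the heat kernel of a H\"ormander sum of squares on a
unimodular group, and it has a bounded density with respect to Haar measure~\cite{VSC}.

Consider the set of $g\in SL(2,\mathbb{C})$ with $\|g\|\le r$ and $|\Tr(gM)|\le\epsilon$. By
invariance, its Haar measure is a constant times the Lebesgue measure in $\mathbb{C}^4$ of the
set of multiples $\xi g$ with $1/2\le|\xi|\le1$. These multiples satisfy the same two
inequalities, so the measure is at most $Cr^6\epsilon^2$. Also,
$\mathbb{P}(\|U'\|>r)\le Cr^{-2}$. Choosing $r=\epsilon^{-1/4}$ bounds the probability in
Eq.~(\ref{smallball}) by $C\epsilon^{1/2}$.

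Since all $q_\alpha$ are positive, a nonzero field amounts to constant drifts of the
$W_\alpha$. The Cameron-Martin formula and the Cauchy-Schwarz inequality then give
Eq.~(\ref{smallball}).

\end{document}
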